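# On Nash Regret in Noisy Matrix Games: A Short Proof by Gradient Steps on the Payoff Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row player faces an adversary in an unknown $n\times m$ zero-sum game. After each round it sees the adversary's action and a noisy copy of the payoff matrix. Maiti, Jamieson and Ratliff proved that instance-dependent $O(\log^2T)$ Nash regret is achievable here. Their algorithm certifies the support of the equilibrium and then repeatedly restarts a local subroutine.

We give a short proof based on a different algorithm. The learner plays an equilibrium of a surrogate matrix and updates that matrix by one clipped rank-one gradient step per round. One saddle-point inequality, one telescoping sum and an elementary fact about polytopes give $O(\log^2T)$ regret in every game, with or without a unique equilibrium. One perturbation lemma then recovers the explicit bound of Maiti et al., including its dependence on all the game parameters.

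## 1 Introduction

This paper concerns repeated play of a zero-sum game whose payoffs must be learned from noisy data. Think of an inspector who chooses a route to patrol each day, against a smuggler who knows the true detection rates. After $t$ days the inspector knows these rates to within about $1/\sqrt t$. If the inspector simply plays the equilibrium of the estimated game, the smuggler can exploit the error every day, and the losses add up to order $\sqrt T$.

Maiti, Jamieson and Ratliff [8] showed that a learner who also reacts to the opponent's choices can reduce this loss to $O(\log^2T)$. Our purpose is to prove their theorem as simply as we can.

### 1.1 Problem Setting

Let $A\in[-1,1]^{n\times m}$, and let $\Sigma_n$ be the probability simplex in $\mathbb R^n$. Write $V=\max_{x\in\Sigma_n}\min_{y\in\Sigma_m}x^\top Ay$ for the value of the game and $X^*$ for the set of maximin strategies.

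In round $t=1,\dots,T$ the row player chooses $x_t\in\Sigma_n$. The column player, who may know $A$, the history and $x_t$, chooses $y_t\in\Sigma_m$, and a column $j_t\sim y_t$ is drawn. Under *full-information feedback* the row player then observes $j_t$ and a matrix $\mathbf A_t\in[-1,1]^{n\times m}$. The matrices $\mathbf A_t$ are i.i.d. with mean $A$. The *Nash regret* is

$$
R^N(A,T)=\mathbb E\sum_{t=1}^T\big(V-x_t^\top Ay_t\big)=\mathbb E\sum_{t=1}^T r_t,\qquad r_t:=V-x_t^\top Ae_{j_t}.
$$

For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For a set $S$ of entries, $\langle M,N\rangle_S=\sum_{(i,j)\in S}M_{ij}N_{ij}$. We omit $S$ when it contains all entries.

The existing polylogarithmic algorithms for general games [8, 11] first work out which rows and columns matter at equilibrium. They then build a local update around that structure. This prompts a question:

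> *Is polylogarithmic Nash regret achievable by a single update rule that never has to identify the structure of the equilibrium?*

### 1.2 Our Contributions

| Work | Feedback | Non-unique equilibria | Parameter dependence | Support selection and restarts |
|---|---|---|---|---|
| Maiti et al. [8] | full information | sketched | explicit | needed |
| Zhang [11] | bandit | proved | unspecified $C(A)$ | needed |
| Algorithm 1 | full information | proved | explicit | not needed |

*Table 1: $O(\log^2T)$ guarantees for $n\times m$ games with observed opponent actions.*

We answer the question with one algorithm, whose only inputs are $n$, $m$ and $T$.

- In Section 2 we prove that its Nash regret is $O(\log^2T)$ in every game (Theorem 1). This is the main theorem of [8], stated there as Theorem 5, without the uniqueness assumption.
- In Appendix A we prove that it satisfies the formal version of that theorem [8, Appendix D.3], in which $n$ and $m$ appear only inside logarithms (Theorem 2).

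No result of [8] or [11] is used in the proofs.

### 1.3 Related Work

**Nash regret.** O'Donoghue et al. [9] proved $\widetilde O(\sqrt{nmT})$ regret under bandit feedback. Ito et al. [7] obtained logarithmic regret against the pure maximin value.

The closest work is [8], from which we take two ideas. One is to respond to the observed column with steps of size about $1/t$. The other is that the product of a strategy error and a payoff error is small enough to sum. Our Lemmas 1(a) and 4 also have counterparts in the burn-in analysis of [8].

Zhang [11] proved a $C(A)\log^2(eT)$ bound for all games under bandit feedback, which implies the rate in Theorem 1. For this harder problem, the algorithm computes a logarithmic center, selects and certifies independent payoff equations, and runs local updates in epochs. Both [8] and [11] take gradient steps on the *strategy*, whereas we take them on the *matrix*.

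**Playing a surrogate game.** Ablin and Cohen [1] run online gradient descent on a skew-symmetric surrogate matrix and play its maximin strategy, in symmetric games with unobserved payoffs. The response-based approachability algorithm of Bernstein and Shimkin [2] uses the opponent's minimax strategy in an auxiliary game as a reference point. Our update combines these two devices with a shrinking confidence box. Yang et al. [10] also play equilibria of deliberately biased payoff estimates, in their case to encourage exploration.

**Standard tools.** Lemma 2 is the usual analysis of online gradient descent [12], with the step size $1/t$ familiar from [4]. Lemma 3 is a special case of Hoffman's error bound [6]. Lemma 4 is sensitivity analysis for a nondegenerate linear program. We prove all three.

## 2 Algorithm for Polylogarithmic Nash Regret in $n\times m$ Games with Full Information

We begin with the idea. Suppose the learner plays $x$, where $(x,z)$ is an equilibrium of a matrix $M$ that is entrywise within $\delta$ of $A$. Its regret against column $j$ turns out to be at most

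$$
\big\langle A-M,\;x(z-e_j)^\top\big\rangle+O(\delta^2).
$$

The first term can be of order $\delta$, and it is the source of $\sqrt T$ regret. However, it is linear in $M$, and the learner knows its gradient as soon as it sees $j$. Online gradient descent on $M$, with $A$ as the comparator, therefore makes its sum small. The second term is of order $(\log T)/t$ in round $t$, so it sums to $O(\log^2T)$.

### 2.1 The algorithm

Let $L=\log(2nmT^2)$ and $\bar A_t=\frac1t\sum_{s\le t}\mathbf A_s$.

> **Algorithm 1.** Set $M_1=0$. In round $t=1,\dots,T$:
>
> 1. Compute any Nash equilibrium $(x_t,z_t)$ of $M_t$, and play $x_t$.
> 2. Observe $j_t$ and $\mathbf A_t$, and set $G_t=x_t(z_t-e_{j_t})^\top$.
> 3. Let $M_{t+1}$ be $M_t+G_t/t$, with each entry clipped to lie within $\sqrt{2L/t}$ of the corresponding entry of $\bar A_t$.

The *good event* is that $\|\bar A_t-A\|_\infty\le\sqrt{2L/t}$ for all $t\le T$. By Hoeffding's inequality [5], an average of $t$ i.i.d. variables in $[-1,1]$ misses its mean by more than $\varepsilon$ with probability at most $2e^{-t\varepsilon^2/2}$. By a union bound, the good event fails with probability at most $1/T$. Since $r_t\le2$, failure adds at most $2$ to the regret.

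From now on we assume the good event and let $j_1,\dots,j_T$ be arbitrary. Put $E_t=A-M_t$. Then

$$
\|E_t\|_\infty\le\delta_t:=4\sqrt{L/t}. \tag{1}
$$

For $t\ge2$ this holds because clipping gives $\|E_t\|_\infty\le2\sqrt{2L/(t-1)}$. For $t=1$ it holds because $L>1/2$.

### 2.2 Analysis of the update

**Lemma 1.** *For every round $t$:*

*(a) $V-x_t^\top Ae_j\le2\delta_t$ for every column $j$;*

*(b) $r_t\le\langle E_t,G_t\rangle+\delta_t\|x_t-x^*\|_1$ for every $x^*\in X^*$.*

*Proof.* Since $x^*$ is maximin for $A$, we have $V\le x^{*\top}Az_t$. Since $(x_t,z_t)$ is an equilibrium of $M_t$, we have $x^{*\top}M_tz_t\le x_t^\top M_te_j$. Together these give

$$
V-x_t^\top Ae_j\;\le\;x^{*\top}E_tz_t-x_t^\top E_te_j\;=\;x_t^\top E_t(z_t-e_j)+(x^*-x_t)^\top E_tz_t .
$$

By (1), the middle expression gives (a), and the last one with $j=j_t$ gives (b). ∎

**Lemma 2.** *For every set $S$ of entries and every starting round $s$,*

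$$
\sum_{t=s}^T\langle E_t,G_t\rangle_S\le17\,|S|\,L\log(eT).
$$

*Proof.* Fix an entry, and let $d_t$ and $g_t\in[-1,1]$ be its values in $E_t$ and $G_t$. The clipping interval contains the true entry of $A$, so $|d_{t+1}|\le|d_t-g_t/t|$. Squaring and rearranging,

$$
2d_tg_t\le\big[(t-1)d_t^2-t\,d_{t+1}^2\big]+d_t^2+\frac1t .
$$

The bracket telescopes, and $d_t^2\le16L/t$ by (1). Hence

$$
2\sum_{t=s}^Td_tg_t\le16L+(16L+1)\log(eT)\le34L\log(eT).
$$

Now sum over the entries in $S$. ∎

### 2.3 Regret guarantee for arbitrary games

It remains to show that a nearly maximin strategy is close to a maximin one.

**Lemma 3.** *There is a constant $H$, depending only on $A$, such that every $x\in\Sigma_n$ satisfies*

$$
\min_{x^*\in X^*}\|x-x^*\|_1\le H\big(V-\min_jx^\top Ae_j\big).
$$

*Proof.* Consider the polytope $\{(p,h)\in\Sigma_n\times[0,2]:p^\top Ae_j\ge V-h\text{ for all }j\}$, and call $h$ the height. Let $\sigma$ be the least positive height of a vertex.

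Given $x$, put $h=V-\min_jx^\top Ae_j$ and write $(x,h)$ as a convex combination of vertices. The vertices of height zero have their strategies in $X^*$. The others carry total weight at most $h/\sigma$. Replacing their strategies by a point of $X^*$ moves $x$ by at most $2h/\sigma$ in $\ell_1$, and the result lies in the convex set $X^*$. So $H=2/\sigma$ works. ∎

**Theorem 1.** *For every $A\in[-1,1]^{n\times m}$ and every adversary, Algorithm 1 satisfies*

$$
R^N(A,T)\le(17nm+32H)\,L\log(eT)+2 .
$$

*In particular, $R^N(A,T)\le(\log T)^2/\Delta_A$ for all $T\ge2$, where $\Delta_A>0$ depends only on $A$.*

*Proof.* By Lemmas 1(a) and 3, in each round some $x^*\in X^*$ satisfies $\|x_t-x^*\|_1\le2H\delta_t$. Lemma 1(b) then gives $r_t\le\langle E_t,G_t\rangle+32HL/t$. Sum over $t$ and apply Lemma 2. ∎

**Remark 1:** The strategy $x^*$ may change from round to round, because the comparator in Lemma 2 is the matrix $A$. This is why non-unique equilibria need no separate treatment.

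**Remark 2:** Summing Lemma 1(a) shows that the same algorithm also has the worst-case guarantee $R^N(A,T)\le16\sqrt{LT}+2$.

**Remark 3:** If the equilibrium is unique with support size $k$, then eventually only $k^2$ entries matter. Appendix A applies Lemma 2 to those entries alone and obtains the explicit bound of [8].

## 3 Conclusion & Future Work

Taking gradient steps on the payoff matrix removes the burn-in phase, stopping rules, doubling trick and trajectory analysis from the full-information theorem of [8]. The price is solving one linear program in every round.

Our argument uses the fact that all entries are estimated equally well, so it does not cover the bandit results of [8, 11]. It would be interesting to know whether a matrix update with entry-dependent step sizes can simplify those as well.

## Appendix A. Explicit Guarantee for Games with a Unique Nash Equilibrium

Let $A$ have a unique equilibrium $(x^*,y^*)$, with supports $I$ and $J$. We identify vectors indexed by $I$ or $J$ with their extensions by zero.

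**Matrix-dependent parameters.** Let $\Delta_g$ be the least of the gaps $V-(Ay^*)_i$ for $i\notin I$ and $(A^\top x^*)_j-V$ for $j\notin J$. Set $\Delta_g=\infty$ if there are no such gaps. As in [8], we use the classical fact [3] that uniqueness implies $|I|=|J|=:k$ and $\Delta_g>0$.

Let $\mu$ be the smallest positive coordinate of $x^*$ or $y^*$, and put

$$
B=A_{I\times J},\qquad W=\begin{pmatrix}B&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},\qquad D=\det W,\qquad\Delta_{\min}=\mu|D| .
$$

These are the parameters of [8], up to the sign of $D$ (see Remark 4).

**Theorem 2 (formal version of the main theorem of [8]).** *There are absolute constants $c_1,c_2$ such that, against every adversary, Algorithm 1 satisfies*

$$
R^N(A,T)\le\frac{c_1\,k^2\,k!\,\log(nmT)}{\min\{1,\Delta_{\min}\}\,\min\{1,\Delta_g\}}+\frac{c_2\,k^2\,k!\,(\log(nmT))^2}{|D|}.
$$

### A.1 A game-theoretic lemma

The equilibrium equations read $W(y^*,-V)=W^\top(x^*,-V)=e_{k+1}$.

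The matrix $W$ is invertible. Indeed, suppose $Bu+c\mathbf 1=0$ and $\mathbf 1^\top u=0$. Multiplying by $x^{*\top}$ gives $c=0$. Since $\Delta_g>0$, the strategy $y^*+\theta u$ is then minimax for small $\theta$, and uniqueness forces $u=0$.

Let $\kappa$ be the sum of the absolute values of the entries of $W^{-1}$. Then

$$
\|w\|_1\le\kappa\|Ww\|_\infty\quad\text{for all }w, \tag{2}
$$

and the same holds for $W^\top$. Taking $w=(y^*,-V)$ shows that $\kappa\ge1$. Finally, put $\gamma=\min\{\mu,\Delta_g\}\le1$.

**Lemma 4.** *If $\|M-A\|_\infty\le\delta\le\gamma/(4\kappa)$, then $M$ has a unique equilibrium $(x,z)$. Its supports are $I$ and $J$, and $\|x-x^*\|_1\le2\kappa\delta$.*

*Proof.* Let $W'$ be $W$ with $B$ replaced by $M_{I\times J}$. We have $\|(W-W')w\|_\infty\le\delta\|w\|_1$ and $\kappa\delta\le1/2$, so (2) gives $\|w\|_1\le2\kappa\|W'w\|_\infty$. In particular, $W'$ is invertible.

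Define $(z,v)$ by $W'(z,-v)=e_{k+1}$, that is, $M_{I\times J}\,z=v\mathbf 1$ and $\mathbf 1^\top z=1$. The vector $W'(z-y^*,V-v)=(W-W')(y^*,-V)$ has entries of size at most $\delta$. Therefore

$$
\|z-y^*\|_1+|v-V|\le2\kappa\delta .
$$

The transposed argument gives $(x,v')$ with $M_{I\times J}^\top\,x=v'\mathbf 1$, $\mathbf 1^\top x=1$ and $\|x-x^*\|_1+|v'-V|\le2\kappa\delta$. Moreover $v'=x^\top Mz=v$.

Since $2\kappa\delta<\mu$, the vectors $x$ and $z$ are strategies with supports $I$ and $J$. For $i\notin I$,

$$
(Mz)_i\le(Ay^*)_i+\|z-y^*\|_1+\delta\le v-\gamma+3\kappa\delta<v .
$$

Symmetrically, $(M^\top x)_j>v$ for $j\notin J$. So $(x,z)$ is an equilibrium of $M$.

Any maximin strategy of $M$ forms an equilibrium with $z$. It is therefore supported on $I$ and earns exactly $v$ against each column in $J$. Thus it solves the same invertible system as $x$, and equals $x$. The same argument shows that $z$ is unique. ∎

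### A.2 Regret guarantee (Proof of Theorem 2)

Assume the good event. Put $\tau=256\kappa^2L/\gamma^2$, so that $\delta_t\le\gamma/(4\kappa)$ for $t\ge\tau$. By Lemma 1(a), the rounds $t<\tau$ contribute at most

$$
\sum_{t<\tau}2\delta_t\le16\sqrt{L\tau}=256\kappa L/\gamma .
$$

For $t\ge\tau$, Lemma 4 applies to $M_t$. We claim that

$$
r_t\le\langle E_t,G_t\rangle_{I\times J}+2\kappa\delta_t^2 .
$$

If $j_t\in J$, then $G_t$ vanishes outside $I\times J$, and the claim follows from Lemma 1(b). If $j_t\notin J$, then

$$
r_t\le-\gamma+\|x_t-x^*\|_1\le-2\kappa\delta_t\le-\delta_t\le x_t^\top E_tz_t=\langle E_t,G_t\rangle_{I\times J}.
$$

Sum the claim using Lemma 2 with $S=I\times J$, and add $2$ for the failure of the good event. This gives

$$
R^N(A,T)\le\frac{256\,\kappa L}{\gamma}+(17k^2+32\kappa)\,L\log(eT)+2 . \tag{3}
$$

It remains to express (3) in the stated parameters.

- Each cofactor of $W$ is a $k\times k$ determinant with entries in $[-1,1]$. Hence $\kappa\le(k+1)^2k!/|D|\le4k^2k!/|D|$.
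- Since $|D|\ge\Delta_{\min}$, we have $\gamma|D|=\min\{\Delta_{\min},|D|\Delta_g\}\ge\Delta_{\min}\min\{1,\Delta_g\}$.
- Hadamard's inequality gives $|D|\le(k+1)^{(k+1)/2}=O(k!)$. Hence $k^2=O(k^2k!/|D|)$.

Both $L$ and $\log(eT)$ are $O(\log(nmT))$ unless $nmT=1$, in which case the regret is zero. Substituting these bounds into (3) proves Theorem 2. ∎

**Remark 4:** In [8, Appendix D], $D$ is the determinant of the matrix formed from the differences between the first row of $B^\top$ and its other rows, together with a row of ones. To compare, subtract the first row of $W^\top$ from rows $2,\dots,k$ and expand along the last column. This shows that their determinant is $\pm\det W$, and the same holds with $B$ in place of $B^\top$. Their $\Delta_{\min}$ is the smallest absolute numerator in Cramer's rule for $x^*$ and $y^*$, which equals $\mu|D|$.

They evaluate these parameters after rescaling the payoffs to $[0,1]$. That halves $\Delta_g$ and multiplies $|D|$ and $\Delta_{\min}$ by $2^{1-k}$, which can only increase the bound. So Theorem 2 holds under either convention.

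**Remark 5:** The factor $k!$ enters only in the final substitution. The bound (3) is polynomial in $k$, $\kappa$ and $1/\gamma$. It thus gives a rigorous guarantee for well-conditioned games of the kind suggested in [8, Appendix D.4].
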